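# Strong large deviations for arbitrary sequences under a sharp zero-density condition

Claude

*Autonomous unpublished manuscript*

**Abstract** Known Bahadur–Rao theorems for general sequences require the moment generating function to have no complex zero near the tilting parameter. We show that, when this function is asymptotically Gaussian on the real axis, it is enough that the density of its zeros stay below an explicit constant, and that this constant is best possible. Under these two hypotheses we give a necessary and sufficient condition for the Bahadur–Rao formula to hold at all bounded shifts of a level, another for it to hold at most nearby levels, and optimal two-sided bounds that need no non-lattice assumption. As an application, we find the tail of a join-count statistic, with Brascamp–Kunz boundary values, at the level corresponding to the critical Ising model.

**Keywords** Large deviations · Bahadur–Rao theorem · Zeros of moment generating functions · Extremal functions · Ising model

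## 1 Introduction

Consider the mean $\overline X_n$ of $n$ independent copies of a non-lattice random variable whose cumulant generating function $\varphi$ is finite near $\tau>0$. Put $a=\varphi'(\tau)$, $\sigma^2=\varphi''(\tau)$ and $I(a)=\tau a-\varphi(\tau)$. Bahadur and Rao (1960) proved that
$$\mathbb P(\overline X_n\ge a)=\frac{e^{-nI(a)}}{\sigma\tau\sqrt{2\pi n}}[1+o(1)].\tag{1}$$

Chaganty and Sethuraman (1993) extended (1) to arbitrary sequences. Joutard (2013) gave a version with an explicit rate function and prefactor for a sequence $(Z_n)$ with speed $b_n$, assuming an expansion of the moment generating function (m.g.f.) $\phi_n$ of $b_nZ_n$. Féray et al. (2016) obtained such formulas from mod-$\phi$ convergence in a strip. Fernando and Hebbar (2021) obtained them, with higher-order terms, from spectral hypotheses. In each of these works the assumptions force $\phi_n$ to have no zero in a fixed complex neighbourhood of the tilt $\tau$. In the non-lattice case they also force $|\phi_n(\tau+it)|/\phi_n(\tau)$ to be small for $t\neq0$.

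We weaken both requirements for the first-order formula.

* *Zeros are allowed.* If Joutard's expansion holds uniformly near $\tau$, it suffices that $\phi_n$ have at most $c\sigma^2b_nr^2$ zeros within distance $r$ of $\tau$, for all small $r$ and some $c<1/\pi$. The number $1/\pi$ cannot be increased. The general form of this condition also covers a phase transition with infinite limiting variance.
* *The decay assumption is replaced by an exact one.* Under our hypotheses on the real axis and on the zeros, Theorem 1 characterizes when the formula holds at all bounded shifts of the level. Theorem 3 does so for most levels, and there a decay $o(b_n^{-1/4})$ suffices in place of $o(b_n^{-1/2})$. Both exponents are optimal.
* *No decay assumption is needed for the order of magnitude.* Under the same hypotheses, Theorem 2 gives upper and lower bounds with optimal constants, and the lattice formula follows from them.

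That zero-free regions force Gaussian behaviour is a theme going back to Marcinkiewicz. Quantitative forms are due to Michelen and Sahasrabudhe (2019) and Eremenko and Fryntov (2021). Our main tool, Lemma 1, allows a positive density of zeros. It combines two classical devices, Graeffe's root squaring and the bound for a canonical product in terms of its counting function. The Fourier step uses smoothing as in Stone (1965), with the extremal functions of Graham and Vaaler (1981), whose finite Wiener–Ikehara theorem has the same constants as our Theorem 2. Condition (B.3) is in the spirit of the distributional Tauberian condition of Korevaar (2005).

Section 2 contains the assumptions, the theorems and two examples. Three lemmas are proved in Sect. 3, and the theorems in Sect. 4.

## 2 Main results

### 2.1 Notation and assumptions

Let $b_n\to\infty$, $S_n=b_nZ_n$, $\phi_n(z)=\mathbb Ee^{zS_n}$ and $\varphi_n=b_n^{-1}\log\phi_n$. Fix $\tau>0$. Throughout, $\phi_n$ is finite on a fixed real neighbourhood of $\tau$ for large $n$. The hypotheses of Joutard (2013) are the following.

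**(A.1)** For some $\alpha>\tau$ and large $n$, the $\varphi_n$ are analytic and uniformly bounded in $|z|<\alpha$.

**(A.2)** For each real $t$ near $\tau$, $\varphi_n(t)=\varphi(t)+H(t)/b_n+o(1/b_n)$, where $\varphi$ is $C^3$, $H$ is $C^1$ and $\sigma^2=\varphi''(\tau)>0$.

**(A.3)** $\sup_{\delta\le|t|\le\lambda}|\phi_n(\tau+it)|/\phi_n(\tau)=o(b_n^{-1/2})$ whenever $0<\delta<\lambda$.

We work with arbitrary levels $m_n$ and scales $s_n\to\infty$. The *standard setting* is the one in which (A.2) holds, $a=\varphi'(\tau)$, $m_n=b_na$ and $s_n^2=\sigma^2b_n$. A varying tilt $\tau_n$ is handled by applying the results to $\tau_nS_n$ with $\tau=1$.

Define $R_n$ by
$$\mathbb P(S_n\ge m_n+x)=\frac{\phi_n(\tau)\,e^{-\tau(m_n+x)}}{\tau s_n\sqrt{2\pi}}\,R_n(x),\qquad x\in\mathbb R.\tag{2}$$
The Bahadur–Rao formula is the statement $R_n\to1$. Set
$$F_n(z)=e^{-m_nz}\frac{\phi_n(\tau+z)}{\phi_n(\tau)},\qquad V_n(r)=\log F_n(r)+\log F_n(-r).$$
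Let $\nu_n(r)$ be the number of zeros of $\phi_n$ in $|z-\tau|\le r$, with multiplicity, and let $N_n(r)=\int_0^r\nu_n(y)\,dy/y$.

Let $T\in[0,\infty]$ be the supremum of the $T'\ge0$ such that
$$s_n\int g(t)F_n(it)\,dt\to0\quad\text{for every }g\in C_c^\infty(0,T').\tag{3}$$
Call a positive sequence $(r_n)$ *intermediate* if $r_n\to0$ and $s_nr_n\to\infty$. Our assumptions are as follows.

**(B.1)** $F_n(u/s_n)\to e^{u^2/2}$ for every real $u$. Moreover $V_n(\lambda r_n)/V_n(r_n)\to\lambda^2$ for every $\lambda>0$ and every intermediate sequence.

**(B.2)** There is $\kappa<1/(2\pi)$ such that $\limsup N_n(r_n)/V_n(r_n)\le\kappa$ for every intermediate sequence.

**(B.3)** $T=\infty$.

Assumption (B.1) involves only real values of $\phi_n$. By (11) below, it already implies the inequality in (B.2) with $\kappa=1/4$. Thus (B.2) asks only for a smaller constant in a bound that always holds.

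A sufficient condition for (B.1) is
$$\log F_n(x_n)=\tfrac12s_n^2x_n^2+o(1+s_n^2x_n^2)\quad\text{for every real sequence }x_n\to0.\tag{4}$$
It gives $V_n(r_n)\sim s_n^2r_n^2$ along intermediate sequences. Under (4), assumption (B.2) therefore holds as soon as there are $c<1/\pi$ and $r_0>0$ with
$$\nu_n(r)\le c\,s_n^2r^2\quad\text{for }0<r\le r_0\text{ and large }n.\tag{5}$$

**Proposition 1** *In the standard setting:*

1. *if the remainder in (A.2) is uniform in $t$, then (4) holds;*
2. *(A.1) implies (4), and (5) with $c=0$, without any uniformity in (A.2);*
3. *(A.3) implies (B.3).*

### 2.2 First-order expansions

By Proposition 1, our first theorem contains Theorems 1 and 2 of Joutard (2013).

**Theorem 1** *Assume (B.1) and (B.2). Then $R_n(x)\to1$ for every real $x$ if and only if (B.3) holds, and the convergence is then uniform on bounded sets. In particular, in the standard setting, (B.1)–(B.3) give*
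$$\mathbb P\Big(Z_n\ge a+\frac x{b_n}\Big)=\frac{\exp(-b_nI(a)+H(\tau)-\tau x)}{\sigma\tau\sqrt{2\pi b_n}}[1+o(1)],\qquad I(a)=\tau a-\varphi(\tau).$$

The next theorem does without (B.3).

**Theorem 2** *Assume (B.1) and (B.2). Then $T>0$. For every $h>0$ with $2\pi/h\le T$, uniformly for bounded $x$,*
$$\frac{\tau h}{e^{\tau h}-1}-o(1)\le R_n(x)\le\frac{\tau h}{1-e^{-\tau h}}+o(1).\tag{6}$$
*Suppose also that $S_n$ takes its values in $d_n+h\mathbb Z$ for such an $h$. Let $\Delta_n(x)\in[0,h)$ satisfy $m_n+x+\Delta_n(x)\in d_n+h\mathbb Z$. Then, uniformly for bounded $x$,*
$$R_n(x)=\frac{\tau h}{1-e^{-\tau h}}\,e^{-\tau\Delta_n(x)}+o(1).\tag{7}$$

Formula (7) applies to $h$ times a binomial variable, so neither constant in (6) can be improved.

We now move the level by $u$ standard deviations. The expected value of the ratio is then the Gaussian factor $e^{-u^2/2}$.

**Theorem 3** *Assume (B.1) and (B.2). The functions $u\mapsto R_n(s_nu)$ converge to $e^{-u^2/2}$ in Lebesgue measure on bounded intervals if and only if*
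$$s_n\int_\delta^\lambda|F_n(it)|^2dt\to0\quad\text{whenever }0<\delta<\lambda.\tag{8}$$
*In the standard setting, (8) holds if (A.3) holds with $o(b_n^{-1/4})$ in place of $o(b_n^{-1/2})$.*

The last theorem shows that the constants and exponents above are optimal, and that (B.3) is strictly weaker than (A.3).

**Theorem 4** *Each of the following occurs for an absolutely continuous sequence in the standard setting, with $b_n=n$, $\varphi(t)=t^2/2$, $H=0$ and $a=\tau=1$.*

1. *(A.2) holds uniformly on $\mathbb R$ and (A.3) holds. Uniformly in $r>0$, $N_n(r)\le nr^2/(2\pi)$ and $\nu_n(r)\le(1/\pi+o(1))nr^2$. Nevertheless $R_n(0)\to\infty$.*
2. *(A.1) holds and (A.3) holds with $O(n^{-1/2})$, but $\liminf R_n(0)>1$.*
3. *(A.1) holds and (A.3) holds with $O(n^{-1/4})$, but (8) fails.*
4. *(A.1) and (B.3) hold, but $F_n(9i)$ does not tend to zero.*

### 2.3 Examples

In both examples the zeros of $\phi_n$ accumulate at $\tau$, so the general theorems recalled in Sect. 1 do not apply.

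**Example 1. The join-count statistic at the critical level.** Let $L$ be even and $n=L^2$. Place independent uniform signs $\xi_v$ on $\{1,\dots,L\}\times\mathbb Z/L\mathbb Z$. Add a row $0$ of plus signs and a row $L+1$ of alternating signs. Let $S_n=\sum\xi_v\xi_{v'}$, where the sum runs over nearest-neighbour pairs with at least one random sign.

Up to an affine map, $S_n$ counts agreeing neighbours, a classical statistic for spatial independence. It is a multiple of $4$, because it equals $2n$ when all random signs are positive and a flip changes it by a multiple of $4$.

Brascamp and Kunz (1974) proved that
$$\phi_n(z)=\prod_{j=1}^{L/2}\prod_{k=1}^{L}\big[(\sinh2z-1)^2+\lambda_{jk}\sinh2z\big],\qquad\lambda_{jk}=2-\cos\frac{(2j-1)\pi}L-\cos\frac{k\pi}{L+1};$$
see also Janke and Kenna (2001, Eq. (2.1)). Take $\tau=\frac12\log(1+\sqrt2)$, so that $\sinh2\tau=1$ and the tilted law is the critical Ising model. Central limit theorems for its energy, with other boundary conditions, were proved by De Coninck (1984) and Jiang (2019).

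**Corollary 1** *Let $k_n$ be the least multiple of $4$ with $k_n\ge\sqrt2\,n$. Then*
$$\mathbb P(S_n\ge\sqrt2\,n)=\frac{(1+\sqrt2)^{1-k_n/2}\prod_{j,k}\lambda_{jk}}{\sqrt{2n\log n}}\,[1+o(1)].$$

*Proof* Take $m_n=\sqrt2\,n$ and $s_n^2=\frac4\pi n\log n$. Put
$$q(z)=\frac{(\sinh(2\tau+2z)-1)^2}{\sinh(2\tau+2z)}=8z^2+O(z^3).$$
Since $\log\sinh(2\tau+2z)=2\sqrt2z+O(z^2)$, for $z$ near $0$ we have
$$F_n(z)=e^{O(n|z|^2)}\prod_{j,k}\big(1+q(z)/\lambda_{jk}\big).\tag{9}$$

Let $D(y)$ be the number of $\lambda_{jk}\le y$. As $\lambda_{jk}\asymp(j^2+k^2)/n$, we have $D(y)\le Cny$ for all $y$, and $D(y)=0$ for $y<c/n$. The two angles in $\lambda_{jk}$ form a grid with cells of area $2\pi^2/(L(L+1))$. Counting its points in a quarter disc of radius $(1+o(1))\sqrt{2y}$ gives $D(y)\sim ny/(4\pi)$ when $y\to0$ and $ny\to\infty$.

Let $q\downarrow0$, $n\to\infty$ and $p=q+1/n$. We claim that
$$\sum_{j,k}\log\Big(1+\frac q{\lambda_{jk}}\Big)=\int_0^\infty\frac{qD(y)}{y(y+q)}\,dy\sim\frac{nq}{4\pi}\log\frac1p.$$
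Indeed, for fixed $A$ the ranges $y\le Ap$ and $y\ge1/A$ contribute $O(nq)$. On the remaining range, $4\pi D(y)/(ny)$ is as close to $1$ as we wish when $A$ is large, and $\int dy/(y+q)=\log(1/p)+O(1)$. Hence, for real nonzero $x_n\to0$,
$$\log F_n(x_n)\sim\frac2\pi\,nx_n^2\log\frac1{x_n^2+1/n}.\tag{10}$$
Both parts of (B.1) follow.

Near $0$, each factor in (9) has at most two zeros, and a zero of modulus at most $r$ requires $\lambda_{jk}\le9r^2$. So $\nu_n(r)\le2D(9r^2)=O(nr^2)$. By (10), assumption (B.2) holds with $\kappa=0$. The zeros of the factor $j=k=1$ tend to $0$.

To show that $T\ge\pi/2$, we condition as in Dobrushin and Tirozzi (1977). Call a site together with its four neighbours a cross. Choose at least $cn$ disjoint crosses made of random sites, and let $\eta_v$ be the sum of the four signs around a centre $v$. Under the tilted law, the signs at the centres are independent given all the others. Therefore
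$$|F_n(it)|\le\mathbb E_\tau\prod_v\frac{|\cosh((\tau+it)\eta_v)|}{\cosh(\tau\eta_v)}.$$
Each factor is at most $1$, and equals $\gamma(t)=(1-\frac12\sin^22t)^{1/2}$ when $|\eta_v|=2$. Given the signs outside the cross of $v$, this event has probability at least an absolute constant $p_0>0$. Successive conditioning gives
$$|F_n(it)|\le[1-p_0(1-\gamma(t))]^{cn},$$
which is exponentially small on compact subsets of $(0,\pi/2)$.

Now apply (7) with $h=4$, using $\phi_n(\tau)=\prod\lambda_{jk}$ and $4/(1-e^{-4\tau})=2(1+\sqrt2)$. □

**Example 2. A logistic score statistic.** This example can also be treated directly by independence. We include it because it shows that (B.2) can follow from a Lindeberg condition.

Let $(w_k,\theta_k)$ be i.i.d. with a positive density on $\mathbb R^2$ and $\mathbb Ew_1^2<\infty$. Given these covariates, let the $B_k$ be independent Bernoulli variables with log-odds $\theta_k$, and let $S_n=\sum_{k\le n}w_kB_k$. All quantities are conditional on the covariates.

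**Corollary 2** *Fix $\tau>0$, and let $m_n=(\log\phi_n)'(\tau)$ and $s_n^2=(\log\phi_n)''(\tau)$. For almost every sequence of covariates, $R_n\to1$ uniformly on bounded sets.*

*Proof* Let $p_k(t)=(1+e^{-\theta_k-tw_k})^{-1}$. By the uniform strong law,
$$n^{-1}(\log\phi_n)''(t)=n^{-1}\sum_{k\le n}w_k^2p_k(t)(1-p_k(t))$$
converges locally uniformly to a positive continuous function. This gives (4) and $s_n^2\asymp n$.

The zeros of $\phi_n$ are the points $(i\pi l-\theta_k)/w_k$ with $l$ odd, and almost surely they accumulate at $\tau$. Index $k$ contributes none within distance $r$ of $\tau$ unless $|w_k|r\ge\pi$, and then it contributes at most $w_k^2r^2$. Hence
$$\nu_n(r)\le r^2\sum_{k\le n}w_k^2\,\mathbb 1\{|w_k|\ge\pi/r_0\},\qquad r\le r_0,$$
and the strong law gives (5) for small $r_0$. Finally,
$$|F_n(it)|^2\le\exp\Big(-4\sum_{k\le n}p_k(\tau)(1-p_k(\tau))\sin^2(tw_k/2)\Big).$$
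By the uniform strong law, this is exponentially small on compact subsets of $(0,\infty)$. So (B.3) holds and Theorem 1 applies. □

## 3 Lemmas

The first lemma bounds a characteristic function using only real values of the m.g.f. and the moduli of its zeros. Put $k(y)=16y^3/(1+y^4)^2$. Then
$$\int_y^\infty k(v)\,dv=\frac4{1+y^4},\qquad\int_0^\infty y^2k(y)\,dy=2\pi.$$

**Lemma 1** *Let $F$ be an m.g.f. that is finite on a neighbourhood of $[-3\rho,3\rho]$. Let $V(r)=\log F(r)+\log F(-r)$ and $N(r)=\sum_\zeta\log^+(r/|\zeta|)$, where $\zeta$ runs over the zeros of $F$. Then, for $0<r\le3\rho$,*
$$N(r)\le\frac1{4\pi}\int_0^{2\pi}V(r\cos\theta)\,d\theta\le\frac{V(r)}2,\tag{11}$$
*and, for $0<t\le\rho/2$,*
$$2\log|F(it)|\le-V(t)+\int_0^{\rho/t}N(ty)k(y)\,dy+8(t/\rho)^4\,V(3\rho).\tag{12}$$

*Proof* The function $V$ is even and convex with $V(0)=0$, and $|F(z)|\le F(\operatorname{Re}z)$. Jensen's formula for $F(z)F(-z)$ gives (11).

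The product $F(z)F(iz)F(-z)F(-iz)$ is invariant under $z\mapsto iz$. It therefore equals $G(z^4)$, where $G$ is analytic on $|w|\le\rho^4$ and $G(0)=1$. On this disc $\log|G|\le2V(\rho)$, and the zeros of $G$ are the numbers $\zeta^4$, with multiplicity. Moreover
$$\log|G(t^4)|=2\log|F(it)|+V(t).$$

Let $B$ be the Blaschke product of this disc formed from the $\nu$ zeros with $|\zeta|<\rho$, and put $q=(t/\rho)^4\le1/16$. The function $P=2V(\rho)-\log|G/B|$ is harmonic and nonnegative in the open disc, and $P(0)\le2V(\rho)$. Harnack's inequality gives
$$\log|G(t^4)|=\log\Big|\frac{B(t^4)}{B(0)}\Big|+P(0)-P(t^4)\le\log\Big|\frac{B(t^4)}{B(0)}\Big|+4qV(\rho).$$
Also,
$$\log\Big|\frac{B(t^4)}{B(0)}\Big|=\sum_{|\zeta|<\rho}\log\Big|\frac{1-t^4/\zeta^4}{1-t^4\bar\zeta^4/\rho^8}\Big|\le\sum_{|\zeta|<\rho}\log\Big(1+\frac{t^4}{|\zeta|^4}\Big)+2q\nu.$$

Integration by parts shows that
$$\log(1+t^4/|\zeta|^4)=\int_0^\infty\log^+(ty/|\zeta|)\,k(y)\,dy.$$
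The sum of $\log^+(ty/|\zeta|)$ over $|\zeta|<\rho$ equals $N(ty)$ when $ty\le\rho$, and $N(\rho)+\nu\log(ty/\rho)$ otherwise. The range $ty>\rho$ thus contributes
$$\frac{4q}{1+q}N(\rho)+\nu\log(1+q)\le q\,(4N(\rho)+\nu).$$
The error terms add up to at most $q(4V(\rho)+4N(\rho)+3\nu)$. Since $\nu\le N(3\rho)$, inequality (11) bounds this by $8qV(3\rho)$. □

Let $Y_n$ have the law of $S_n-m_n$ under the tilted measure $e^{\tau S_n}d\mathbb P/\phi_n(\tau)$. Its m.g.f. is $F_n$. By (B.1) and the continuity theorem for m.g.f.'s, $Y_n/s_n$ is asymptotically standard normal. Hence
$$F_n(iu/s_n)\to e^{-u^2/2},\qquad u\in\mathbb R.\tag{13}$$

**Lemma 2** *Under (B.1) and (B.2), there are $\delta_0\in(0,1]$ and $c,C>0$ such that $|F_n(it)|\le Ce^{-cs_n|t|}$ for $|t|\le\delta_0$ and large $n$.*

*Proof* Let $(t_n)$ be intermediate, fix $\Lambda\ge2$, and apply (12) with $\rho=\Lambda t_n$. For each $y>0$, the two assumptions give $\limsup N_n(yt_n)/V_n(t_n)\le\kappa y^2$. By (11), these ratios are uniformly bounded for $y\le\Lambda$. Fatou's lemma yields
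$$\limsup\frac{2\log|F_n(it_n)|}{V_n(t_n)}\le-1+2\pi\kappa+72\Lambda^{-2}.$$
Letting $\Lambda\to\infty$, we see that the left side is at most $-4\gamma$, where $\gamma=(1-2\pi\kappa)/4>0$.

It follows that, for some $A\ge1$,
$$\log|F_n(it)|\le-\gamma V_n(t)\quad\text{whenever }n\ge A\text{ and }A/s_n\le t\le1/A.$$
Otherwise there would be indices $n_j\uparrow\infty$ and violating points $t_{n_j}\in[j/s_{n_j},1/j]$. Setting $t_n=s_n^{-1/2}$ for the other $n$ would give an intermediate sequence contradicting the preceding bound.

Since $V_n(1/s_n)\to1$, convexity gives $V_n(t)\ge s_nt/2$ for $t\ge1/s_n$ and large $n$. For $0\le t\le A/s_n$ we use $|F_n(it)|\le1$, and negative $t$ follow by conjugation. Take $\delta_0=1/A$. □

Let $\mu_n$ be $\sqrt{2\pi}\,s_n$ times the law of $Y_n$. For integrable $g$, write $\check g(y)=\frac1{2\pi}\int g(t)e^{ity}dt$. Then
$$\int\check g(y-x)\,\mu_n(dy)=\frac{s_n}{\sqrt{2\pi}}\int g(t)e^{-itx}F_n(it)\,dt.\tag{14}$$

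**Lemma 3** *Assume (B.1) and (B.2).*

1. *The quantities $\mu_n([x,x+1])$ and $s_n\int_x^{x+1}|F_n(it)|^2dt$ are bounded uniformly in $x\in\mathbb R$ and large $n$.*
2. *We have $T\ge\delta_0$. For $g\in C_c^\infty(-T,T)$, expression (14) is bounded uniformly in $x$ and large $n$, and tends to $g(0)$ uniformly for bounded $x$.*

*Proof* 1. Take $g(t)=(1-|t|/\delta_0)_+$. Then $\check g\ge0$, and $\check g$ is bounded away from zero on $[0,1]$. The first bound follows from (14) and Lemma 2.

For the second we use Wiener's positivity argument. If $W$ is the difference of two independent copies of $Y_n$, then
$$\int g(t-x)|F_n(it)|^2dt=2\pi\,\mathbb E[e^{ixW}\check g(W)]\le2\pi\,\mathbb E\,\check g(W)=\int g(t)|F_n(it)|^2dt=O(1/s_n).$$

2. Lemma 2 gives $T\ge\delta_0$. Write $g=g_1+g_2$, with $g_1\in C_c^\infty(-\delta_0,\delta_0)$ and $g_2$ vanishing near $0$, and fix $x$. The contribution of $g_1$ to (14) tends to $g(0)$, by (13), Lemma 2 and dominated convergence. That of $g_2$ tends to $0$, by (3) and conjugation.

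Since $\check g$ is a Schwartz function, part 1 bounds (14) and its $x$-derivative uniformly. The convergence is therefore locally uniform. □

## 4 Proofs

*Proof of Proposition 1.* Part 3 is immediate. For part 1, uniformity and the continuity of $H$ give
$$\log F_n(x_n)=b_n[\varphi(\tau+x_n)-\varphi(\tau)-ax_n]+o(1),$$
and Taylor's formula gives (4).

Now assume (A.1). Then $\phi_n=e^{b_n\varphi_n}$ has no zero near $\tau$. By Vitali's theorem, $\varphi_n$ converges locally uniformly to an analytic extension of $\varphi$. With $g_n=b_n(\varphi_n-\varphi)$, we get
$$\log F_n(x_n)=x_ng_n'(\tau)+\tfrac12s_n^2x_n^2(1+o(1)).$$
It remains to prove that $g_n'(\tau)=o(\sqrt{b_n})$.

On a small closed disc centred at $\tau$, the subharmonic functions $v_n=\log^+|g_n|/\log b_n$ lie in $[0,2]$ for large $n$. By (A.2), they tend to $0$ pointwise on the real diameter. For nonreal $z$, let $\omega(z)$ be the harmonic measure of the semicircle in the half-disc containing $z$. Dominated convergence on the diameter gives $\limsup v_n(z)\le2\omega(z)$.

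Choose $\eta$ so small that $\omega\le1/40$ on $|z-\tau|\le2\eta$. The supremum of $v_n$ on $|z-\tau|\le\eta$ is at most four times its mean over $|z-\tau|\le2\eta$. By Fatou's lemma, this supremum is below $1/4$ for large $n$. Cauchy's estimate then gives $g_n'(\tau)=O(b_n^{1/4})$. □

For the theorems, note that the change of measure turns (2) into
$$R_n(x)=\int E(y-x)\,\mu_n(dy),\qquad E(y)=\tau e^{-\tau y}\,\mathbb 1\{y\ge0\}.\tag{15}$$
Under (B.1) and (B.2), Lemma 3 shows that $R_n(x)$ is bounded uniformly in $x$ and large $n$. We prove Theorem 2 first, since Theorem 1 uses it.

*Proof of Theorem 2.* Lemma 3 gives $T>0$. We use the following rescaled form of a theorem of Graham and Vaaler (1981); see also Chirre and Helfgott (2025, Proposition 4.1). For each $\ell>0$ there are continuous integrable functions $E_-\le E\le E_+$, with Fourier transforms supported in $[-2\pi/\ell,2\pi/\ell]$, such that
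$$\int E_-=\frac{\tau\ell}{e^{\tau\ell}-1},\qquad\int E_+=\frac{\tau\ell}{1-e^{-\tau\ell}}.$$

Take $\ell>h$, and choose $g\in C_c^\infty(-T,T)$ equal to $1$ on $[-2\pi/\ell,2\pi/\ell]$. Then $E_\pm=E_\pm*\check g$. Writing $\Psi_n(x)$ for (14), we obtain
$$\int E_\pm(y-x)\,\mu_n(dy)=\int E_\pm(v)\Psi_n(x+v)\,dv\to\int E_\pm.$$
The convergence is uniform for bounded $x$, by Lemma 3 and dominated convergence. Using (15) and letting $\ell\downarrow h$ proves (6).

In the lattice case, put $x_n=x+\Delta_n(x)$. By (2),
$$R_n(y)=e^{-\tau(x_n-y)}R_n(x_n),\qquad x_n-h<y\le x_n.$$
Apply the upper bound of (6) at $y=x_n$, and the lower bound as $y\downarrow x_n-h$. The two constants in (6) have ratio $e^{\tau h}$, so $R_n(x_n)\to\tau h/(1-e^{-\tau h})$, uniformly for bounded $x$. Taking $y=x$ gives (7). □

*Proof of Theorem 1.* If $T=\infty$, let $h\downarrow0$ in (6).

Conversely, suppose that $R_n\to1$ pointwise. For a Schwartz function $\psi$, formula (15), Fubini's theorem and dominated convergence give
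$$\int\psi\,d\mu_n=\int\big(\psi(x)+\psi'(x)/\tau\big)R_n(x)\,dx\to\int\psi(x)\,dx.$$
Take $\psi=\check g$ with $g\in C_c^\infty(0,\infty)$. The limit is $g(0)=0$, so (14) gives $T=\infty$.

The final assertion follows by substituting $\phi_n(\tau)=\exp(b_n\varphi(\tau)+H(\tau)+o(1))$ in (2). □

*Proof of Theorem 3.* The functions $u\mapsto R_n(s_nu)$ are nonnegative and uniformly bounded. By (15), each has integral $\sqrt{2\pi}$. By Scheffé's lemma, their local convergence in measure to $e^{-u^2/2}$ is therefore equivalent to convergence in $L^2(\mathbb R)$.

From (15) and Plancherel's formula,
$$\int\big(R_n(s_nu)-e^{-u^2/2}\big)^2du=s_n\int\Big|\frac{\tau F_n(it)}{\tau+it}-e^{-s_n^2t^2/2}\Big|^2dt.$$
Fix $\delta\in(0,\delta_0]$. The range $|t|\le\delta$ contributes $o(1)$, by (13) and Lemma 2. On $|t|>\delta$, the Gaussian term tends to $0$ in $L^2(s_n\,dt)$, and the other term is bounded in that norm by Lemma 3. The right side thus equals
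$$2s_n\int_\delta^\infty\frac{\tau^2}{\tau^2+t^2}|F_n(it)|^2dt+o(1).$$
By Lemma 3 again, the range $t>\lambda$ contributes $O(1/\lambda)$, uniformly in large $n$. Hence the expression tends to zero exactly when (8) holds. The last assertion follows from $s_n=\sigma\sqrt{b_n}$. □

*Proof of Theorem 4.* We prescribe the density $p_n$ of $Y_n$, and give $S_n$ the density proportional to $e^{-y}p_n(y-n)$. If $F_n(z)=e^{nz^2/2}(1+\varepsilon_n(z))$, then
$$\phi_n(z)=e^{nz^2/2}\,\frac{1+\varepsilon_n(z-1)}{1+\varepsilon_n(-1)}.\tag{16}$$

*Part 1.* Let $Y_n$ be centred normal with variance $n^{1/4}$ with probability $n^{-1/4}$, and centred normal with variance $n$ otherwise. Then
$$F_n(z)=(1-n^{-1/4})e^{nz^2/2}+n^{-1/4}e^{n^{1/4}z^2/2}.$$
On the real line $|\varepsilon_n|\le n^{-1/4}$, so (A.2) holds uniformly. The bound $|F_n(it)|\le e^{-n^{1/4}t^2/2}$ gives (A.3).

Since $\log|F_n(z)|\le\frac n2(\operatorname{Re}z^2)_+$, Jensen's formula gives
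$$N_n(r)\le\frac{nr^2}{4\pi}\int_0^{2\pi}(\cos2\theta)_+\,d\theta=\frac{nr^2}{2\pi}.$$
The zeros solve $(n-n^{1/4})z^2/2=-\log(n^{1/4}-1)+i\pi l$ with $l$ odd. Hence $\nu_n(r)\le nr^2/\pi+2$, and $\nu_n(r)=0$ unless $nr^2\ge2\log(n^{1/4}-1)$. This gives the bound on $\nu_n$.

Finally, (15) gives $R_n(0)\ge e^{-1}\mu_n([0,1])\ge cn^{1/8}$.

*Construction for parts 2–4.* Take
$$p_n(y)=\frac{C_n}{\sqrt{2\pi n}}e^{-y^2/(2n)}(1+q_n(y)),\qquad q_n(y)=\sum_kc_k\cos\omega_ky,$$
where $C_n$ is the normalizing constant, $|q_n|\le1$, $\omega_k\ge7$ and $\sum|c_k|\le n$. Then
$$F_n(z)=C_ne^{nz^2/2}\Big(1+\sum_kc_ke^{-n\omega_k^2/2}\cos(n\omega_kz)\Big).$$
The sum is $O(ne^{-3n})$ on $|z|\le3$. Thus $C_n\to1$, and (16) gives (A.1) with $\alpha=2$, as well as (A.2). Moreover,
$$F_n(it)=C_n\Big(e^{-nt^2/2}+\frac12\sum_kc_k\big[e^{-n(t-\omega_k)^2/2}+e^{-n(t+\omega_k)^2/2}\big]\Big),\tag{17}$$
and (15) gives, for fixed $x$,
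$$R_n(x)=1+\int_x^\infty e^{x-y}q_n(y)\,dy+o(1).\tag{18}$$

In parts 2 and 3, let $J$ be the largest power of two not exceeding $\sqrt n$, and let $\omega_k=7+3k/\sqrt n$ for $0\le k<J$. By (17), $\sup_{|t|\ge\delta}|F_n(it)|=O(\max_k|c_k|+e^{-n\delta^2/2})$ for each $\delta>0$.

*Part 2.* Take $c_k=1/J$. The supremum is $O(n^{-1/2})$, and (18) gives
$$R_n(0)=1+\frac1J\sum_k\frac1{1+\omega_k^2}+o(1)\ge1+\frac1{101}+o(1).$$

*Part 3.* The Rudin–Shapiro signs $\epsilon_k=\pm1$ satisfy $|\sum_{k<J}\epsilon_ke^{ik\theta}|\le\sqrt{2J}$ for all real $\theta$ (Rudin 1959). Take $c_k=\epsilon_k/\sqrt{2J}$. Then $|q_n|\le1$, and the supremum is $O(n^{-1/4})$.

If $|t-\omega_k|\le n^{-1/2}$, then $e^{-n(t-\omega_k)^2/2}>0.6$, whereas
$$\sum_{j\ne k}e^{-n(t-\omega_j)^2/2}\le2\sum_{j\ge1}e^{-(3j-1)^2/2}<0.3.$$
The other terms of (17) are exponentially small there. So $|F_n(it)|^2\ge c/\sqrt n$ on a subset of $[6,11]$ of measure $2J/\sqrt n\ge1$, and (8) fails.

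*Part 4.* Take $q_n(y)=\sin^2(y/\sqrt n)\cos9y$. Its frequencies are $9$ and $9\pm2/\sqrt n$, with coefficients $\frac12$, $-\frac14$ and $-\frac14$. By (17), $F_n(9i)\to(1-e^{-2})/4$. Since $q_n\to0$ pointwise, (18) gives $R_n(x)\to1$ for every $x$. Then (B.3) follows from Proposition 1 and Theorem 1. □
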